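# Hard Bounds on Weighted Model Counts from a Single MaxSAT Call

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based inference bounds a weighted model count from below by collecting explanations with a MaxSAT solver and counting their disjunction exactly. We show that one MaxSAT call, with no counting step, does almost as well as the best possible collection. For any propositional theory with positive rational literal weights and any $N$, we build a random MaxSAT instance whose size is nearly linear in $N$ and polynomial in the input length and $1/\varepsilon$. Every optimal solution gives lower and upper bounds that are valid for every outcome of the random choices. With high probability, the upper bound is within a factor $1+\varepsilon$ of the count, and the lower bound is at least $1-\varepsilon$ times the weight of the best disjunction of $N$ explanations. A variant competes, at polynomial overhead, with every d-DNNF lower bound. For procedures that use the theory as a black box, we prove that randomness is necessary. In that model the dependence on $N$ is also optimal up to logarithmic factors for $N\le 2^{n/2}$, where $n$ is the number of extensional variables.

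## 1 Introduction

Inference in probabilistic logic programs reduces to weighted model counting (WMC) (Fierens et al. 2011). Because WMC is #P-hard, much effort has gone into approximating it. Hashing methods are accurate with high probability, but a single run may be wrong without showing it (Chakraborty et al. 2014). Other methods return *hard bounds*, which always contain the true value but may be far apart.

Renkens, Kimmig, Van den Broeck, and De Raedt (2014) obtain hard bounds from *explanations*, which are partial assignments that force the query to hold. Their Theorem 1 turns a disjunction of explanations into a lower bound. Their Theorem 2 gives a weighted partial MaxSAT (WPMS) encoding of the search for one heaviest explanation. A bound based on $N$ explanations thus takes $N$ solver calls and the exact count of a DNF, which is again #P-hard. The heaviest explanations may also overlap, so they need not form a good collection.

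Our main contribution is a WPMS instance whose solution competes with the best *collection* of $N$ explanations. It has size nearly linear in $N$, allows arbitrary positive rational weights, and needs no counting step. Its bounds are always valid. With high probability, the lower bound loses only a factor $1-\varepsilon$ against the best collection, and the upper bound is within $1+\varepsilon$ of the true count. These guarantees are relative, so they remain useful for very unlikely queries.

The solver does not return explanations. It chooses a small program that produces many distinct models, and within the same instance it searches for the sample on which that program performs worst. The worst sample gives a valid lower bound, because it is no better than the average one. The same construction competes with compiled lower bounds and with samplers that are unknown to the algorithm.

Section 2 fixes notation and states the main theorem. Section 3 introduces generators, and Section 4 gives the encoding and its analysis. Section 5 treats bounds that do not come from explanations. Section 6 reviews earlier work, and Section 7 proves matching black-box lower bounds.

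## 2 Background

We use the setting of Renkens et al. (2014). A theory $\Phi\equiv\Delta\wedge\Gamma$ has a set $\mathrm E$ of $n\ge1$ *extensional* variables, whose literals have positive rational weights. The other variables are *intensional*. Their literals have weight 1, and $\Delta$ defines them by acyclic equivalences. Every propositional theory with positive rational weights has this form, since we may declare all its variables extensional. We write $|\Phi|$ for the input length, including the weights in binary.

Each assignment $a$ to $\mathrm E$ extends to exactly one model of $\Delta$. Put $f(a)=1$ if that model satisfies $\Gamma$, and $f(a)=0$ otherwise. The theory provides a circuit for $f$. If $\mathrm w(a)$ is the product of the weights of the literals in $a$, the weighted model count is

$$Z=\sum_{a:\,f(a)=1}\mathrm w(a).$$

The weight $\mathrm w(S)$ of a set of assignments is the sum of their weights. The weight of a formula over $\mathrm E$ is the weight of its set of models.

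**Definition 1 (Explanation).** An *explanation* is a consistent conjunction $e$ of extensional literals with $\Delta\wedge e\models\Gamma$. We write $\mathrm{OPT}_N$ for the largest weight of a disjunction of at most $N$ explanations.

**Example 1.** Let $\Delta$ be $\mathit{alarm}\leftrightarrow(u\wedge v)\vee(u\wedge\neg v)$, and let $\Gamma$ be $\mathit{alarm}$. The heaviest explanation is $u$. The encoding of Renkens et al. must make one of the two disjuncts true, so it also fixes $v$. That encoding therefore searches only some of the explanations. Our benchmark $\mathrm{OPT}_N$ ranges over all of them.

A WPMS instance consists of hard clauses and weighted soft clauses. An optimal solution satisfies the hard clauses and minimizes the total weight of the violated soft clauses. We describe soft constraints by circuits. Each gate receives a variable and hard defining clauses, and the output receives a soft unit clause. Throughout, $\varepsilon,\delta\le 1/2$ are reciprocals of positive integers, and logarithms have base 2.

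**Theorem 1.** *Given $\Phi$, an integer $N\ge1$, $\varepsilon$ and $\delta$, a randomized algorithm constructs one WPMS instance of size*

$$N\cdot\mathrm{poly}\big(|\Phi|,\ \log N,\ 1/\varepsilon,\ \log(1/\delta)\big).$$

*Every optimal solution determines numbers $\mathit{low}$ and $\mathit{up}$ with the following properties.*

*(a) For every outcome of the random choices, $\mathit{low}\le Z\le\mathit{up}$.*

*(b) With probability at least $1-\delta$, every optimal solution has $\mathit{up}\le(1+\varepsilon)Z$ and*

$$\mathit{low}\ \ge\ (1-\varepsilon)\max\Big\{\mathrm{OPT}_N,\ \min\{1,N^2/2^n\}\,Z\Big\}.$$

*Constructing the instance and reading off the bounds take time polynomial in the size bound.*

In particular, if some $N$ explanations carry a $1-\varepsilon$ fraction of $Z$, then with probability at least $1-\delta$ the hard bounds have ratio $1+O(\varepsilon)$.

**Example 2.** Let $f$ be the parity of $n$ fair coins. Every explanation fixes all the coins, so reaching $Z/2$ takes $2^{n-2}$ explanations. Theorem 1 reaches $(1-\varepsilon)Z$ with $N=\lceil2^{n/2}\rceil$, as it does for every theory. The variant in Section 5 handles parity at polynomial size.

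We use four standard facts.

- The values of a uniformly random affine map between vector spaces over $\mathbb F_2$ are uniform and pairwise independent.
- *Hoeffding's inequality.* The average of $m$ independent indicators differs from its mean by more than $\alpha$ with probability at most $2e^{-2m\alpha^2}$.
- *Chernoff's inequality.* A binomial variable of mean $\mu$ is below $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$, for $0<\eta<1$.
- *Isolation* (Mulmuley, Vazirani, and Vazirani 1987). Give $P$ elements independent uniform weights in $\{1,\dots,R\}$. Any fixed nonempty family of subsets then has a unique lightest member with probability at least $1-P/R$.

## 3 Generators

We first absorb the weights into the objects being counted, in the spirit of Chakraborty et al. (2015). For $v\in\mathrm E$, write $\mathrm w(v)=p_v/c_v$ and $\mathrm w(\neg v)=p'_v/c_v$ with positive integers $p_v,p'_v,c_v$. Set

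$$b_v=\lceil\log(p_v+p'_v)\rceil,\qquad b=\sum_v b_v,\qquad c=\prod_v c_v.$$

A *point* $x\in\{0,1\}^b$ consists of one $b_v$-bit integer $x_v$ for each $v$. It makes $v$ true if $x_v<p_v$ and false if $p_v\le x_v<p_v+p'_v$. It is *valid* if one of these cases holds for every $v$.

Let $A$ be the set of valid points whose assignment satisfies $f$. An assignment $a$ corresponds to exactly $c\,\mathrm w(a)$ points, so

$$|A|=cZ.$$

Membership in $A$ is decided by a circuit of size $\mathrm{poly}(|\Phi|)$. For a consistent conjunction $e$, the valid points satisfying $e$ form a product of nonempty intervals, which we call $\mathrm{box}(e)$.

**Definition 2 (Generator).** A *generator* is a map $G:\{0,1\}^r\to\{0,1\}^b$, whose argument is called a seed. It *$K$-covers* a nonempty set $B\subseteq A$ if, on a uniformly random seed, it outputs each $x\in B$ with probability at least $1/(K|B|)$.

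A generator may output points outside $A$, and it may output some points much more often than others.

**Definition 3 (Family).** A *family* is a collection $\mathcal G=(G_\theta)_{\theta\in\{0,1\}^D}$ of generators with a common seed length $r$, where $D\ge1$. It has *cost* $t\ge r$ if, for every $m\ge1$, a circuit with $O((m+D)\,t\log^3(m+D))$ gates takes $\theta$ and $m$ seeds as input and evaluates $G_\theta$ on all the seeds. This circuit must be constructible in time polynomial in its size bound. We write $\mathrm{cov}(\mathcal G,K)$ for the largest size of a subset of $A$ that some $G_\theta$ $K$-covers, and set it to 0 if there is no such subset.

One family of small cost accounts for all collections of $N$ explanations.

**Lemma 1.** *Let $N$ be a power of two. There is an explicit family $\mathcal G_N$ with $D=2nN$ and cost $\mathrm{poly}(|\Phi|,\log N)$ such that*

$$\mathrm{cov}(\mathcal G_N,4N)\ \ge\ c\cdot\max\Big\{\mathrm{OPT}_N,\ \min\{1,N^2/2^n\}\,Z\Big\}.$$

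*Proof.* The parameter $\theta$ is a table of $N$ conjunctions. Each entry uses two bits per variable, indicating whether it occurs and with which sign. The generator tosses a fair coin. Depending on the result, it lets $e$ be a uniformly random table entry or a uniformly random complete assignment. It then draws a point of $\mathrm{box}(e)$.

To draw coordinate $v$ from an interval of length $l\le2^{b_v}$, it takes an integer of $b_v+\lceil\log 2n\rceil$ random bits and uses its residue modulo $l$ as the offset. Each offset has probability at least $(1-\frac1{2n})/l$. Given $e$, each point of the box therefore has probability at least

$$\frac{1}{2\,|\mathrm{box}(e)|}.\tag{1}$$

Only the table lookups need care in bounding the cost. To serve $m$ lookups, sort the $m$ requests together with the $N$ entries by index, placing each entry before the requests for it. In one pass, copy each entry to the requests that follow it. Then sort the records back into their original order. With the sorting networks of Batcher (1968), this takes $O((m+N)\,n\log^3(m+N))$ gates.

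For the coverage bound we may assume $Z>0$. Fill the table with an optimal collection of explanations, repeating entries if necessary, and let $B$ be the union of their boxes. By (1), every point of $B$ has probability at least $1/(4N|B|)$. Hence $\mathrm{cov}(\mathcal G_N,4N)\ge|B|=c\,\mathrm{OPT}_N$.

It remains to treat the case $\mathrm{OPT}_N<\min\{1,N^2/2^n\}Z$. Satisfying assignments are explanations, so there are then more than $N$ of them. Fill the table with the $N$ heaviest. Their total weight is below $N^2Z/2^n$, so every satisfying assignment $a$ outside the table has $|\mathrm{box}(a)|<N|A|/2^n$. By (1), each point of such a box has probability at least

$$\frac12\cdot2^{-n}\cdot\frac1{2\,|\mathrm{box}(a)|}>\frac1{4N|A|}.$$

Points in the boxes of table entries also have probability at least $1/(4N|A|)$. Thus all of $A$ is $4N$-covered. □

The next lemma shortens the seeds of a generator until a noticeable fraction of them produce distinct points of $A$.

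**Lemma 2.** *Suppose that $G$ $K$-covers $B$ and that $2^k\ge K|B|/\eta$, where $0<\eta<1$. There is an affine map $\varphi:\mathbb F_2^k\to\mathbb F_2^r$ such that the image of $G\circ\varphi$ contains at least $(1-\eta)|B|$ points of $B$.*

*Proof.* Choose $\varphi$ uniformly at random. For $x\in B$, the number of $y$ with $G(\varphi(y))=x$ is a sum of pairwise independent indicators. Its mean $\mu$ is at least $1/\eta$, and its variance is at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $\eta$. The expected number of missed points of $B$ is therefore at most $\eta|B|$, and some $\varphi$ misses no more than that. □

## 4 Algorithm

Fix a family $\mathcal G$ with parameters $D,r,t$ and an integer $K\ge1$. Put

$$\eta=\varepsilon/12,\qquad\kappa=\lceil\log(4/\delta)\rceil.$$

Our instance is a union of blocks on disjoint sets of variables. An optimal solution of the union is optimal on every block.

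### Generator Finding

For a seed length $k$, a *program* is a pair $\pi=(\theta,\varphi)$, where $\varphi:\mathbb F_2^k\to\mathbb F_2^r$ is affine. It is described by $P=D+r(k+1)$ bits and computes $H_\pi=G_\theta\circ\varphi$. Its *yield* $Y(\pi)$ is the number of points of $A$ in the image of $H_\pi$.

Call a seed $y\in\{0,1\}^k$ *useful* if $H_\pi(y)\in A$ and no lexicographically smaller seed has the same image. There are exactly $Y(\pi)$ useful seeds. A solver can show that a seed is not useful, either by evaluating it or by exhibiting a smaller seed with the same image.

We build a block $W_{k,j}$ for every pair of integers with

$$1\le k\le b+\lceil\log(K/\eta)\rceil,\qquad1\le j\le b+\lceil\log(1/\eta)\rceil.$$

1. Set $m=\lceil(P+\kappa+1)/\eta^4\rceil$, $R=2^{\kappa+\lceil\log P\rceil}$ and $M=\lceil8K(k+\kappa)/\eta^3\rceil$.
2. Draw, uniformly and independently:
   - affine maps $g_1,\dots,g_m:\mathbb F_2^b\to\mathbb F_2^j$;
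   - integers $\rho_1,\dots,\rho_P\in\{1,\dots,R\}$;
   - shifts $\sigma_1,\dots,\sigma_M\in\{0,1\}^k$.
3. Introduce variables for a program $\pi$ and for $k$-bit strings $y_1,\dots,y_m,z,z_1,\dots,z_M$.
4. For each $i\le m$, add a soft *test* of weight $(M+1)(PR+1)$:
$$H_\pi(y_i)\in A\ \wedge\ g_i(H_\pi(y_i))=0.$$
5. For each $i\le P$, add a soft *tie-breaker* of weight $(M+1)\rho_i$, stating that bit $i$ of $\pi$ is 0.
6. For each $i\le M$, add a soft *audit* of weight 1:
$$H_\pi(z\oplus\sigma_i)\notin A\ \vee\ \big(z_i<z\oplus\sigma_i\ \wedge\ H_\pi(z_i)=H_\pi(z\oplus\sigma_i)\big).$$

If an optimal solution violates $V$ audits, define $\ell_{k,j}=2^kV/M$. Let $\ell$ be the largest of these values over all blocks.

**Theorem 2.** *For every outcome of the random choices and every optimal solution, $\ell\le|A|$. With probability at least $1-3\cdot2^{-\kappa}$, every optimal solution has $\ell\ge(1-\varepsilon)\,\mathrm{cov}(\mathcal G,K)$.*

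*Proof.* *Validity.* Let $\pi$ be the program in an optimal solution of a block. The variables $z,z_1,\dots,z_M$ affect only the audits. For a given $z$, audit $i$ can be satisfied by a choice of $z_i$ exactly when $z\oplus\sigma_i$ is not useful. Optimality therefore gives

$$V=\min_{z}\ \big|\{i\le M:\ z\oplus\sigma_i\text{ is useful}\}\big|.\tag{2}$$

For any fixed shifts, the average of this count over $z$ is $M\,Y(\pi)/2^k$. Hence $\ell_{k,j}\le Y(\pi)\le|A|$.

*Choice of block.* Put $\beta=\mathrm{cov}(\mathcal G,K)$, and assume $\beta>0$, since otherwise there is nothing to prove. Let $k$ be the least integer with $2^k\ge K\beta/\eta$. By Lemma 2, the largest yield $Y^*$ at this seed length is at least $(1-\eta)\beta$. Choose $j$ such that $\lambda^*=Y^*/2^j$ satisfies $\eta/2<\lambda^*\le\eta$. Both $\beta$ and $Y^*$ lie between 1 and $2^b$, so the block $W_{k,j}$ exists.

In this block, all audits together weigh less than $M+1$. All audits and tie-breakers together weigh less than one test. An optimal solution thus maximizes the number of satisfied tests first, and then minimizes the weight of the violated tie-breakers.

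*The tests select a good program.* For a program $\pi$, put $\lambda(\pi)=Y(\pi)/2^j$. Let $p(\pi)$ be the probability that a random affine map to $\mathbb F_2^j$ vanishes at some point of $A$ in the image of $H_\pi$. Pairwise independence and the Bonferroni inequalities give

$$\lambda(\pi)-\lambda(\pi)^2/2\ \le\ p(\pi)\ \le\ \lambda(\pi).$$

Let $\hat p(\pi)$ be the fraction of $g_1,\dots,g_m$ that vanish at such a point. The largest number of tests that can be satisfied with program $\pi$ is $m\hat p(\pi)$. By Hoeffding's inequality and a union bound, $|\hat p(\pi)-p(\pi)|\le\eta^2$ holds for all $2^P$ programs, except with probability at most $2^{P+1}e^{-2m\eta^4}\le2^{-\kappa}$. In that case every maximizer $\pi$ of $\hat p$ has

$$\lambda(\pi)\ \ge\ p(\pi)\ \ge\ (1-\eta/2)\lambda^*-2\eta^2\ \ge\ (1-5\eta)\lambda^*,$$

where the last step uses $\lambda^*>\eta/2$. Consequently,

$$Y(\pi)\ge(1-6\eta)\beta\ge\beta/2.\tag{3}$$

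*The program does not depend on the shifts.* The set of maximizers of $\hat p$ depends only on the $g_i$. By isolation, it has a unique member $\hat\pi$ of least tie-breaking weight, except with probability at most $P/R\le2^{-\kappa}$. Fix maps $g_i$ and integers $\rho_i$ for which neither exception occurs. Every optimal solution then uses $\hat\pi$, whatever the shifts are, and the shifts remain uniform and independent.

*The audits lose little.* Since $2^k<2K\beta/\eta$, inequality (3) shows that the fraction $\gamma=Y(\hat\pi)/2^k$ of useful seeds is at least $\eta/(4K)$. For a fixed $z$, the count in (2) is binomial with mean $M\gamma$. It is below $(1-\eta)M\gamma$ with probability at most

$$e^{-\eta^2M\gamma/2}\le e^{-(k+\kappa)}.$$

A union bound over the $2^k$ values of $z$ shows that $V\ge(1-\eta)M\gamma$, except with probability at most $2^{-\kappa}$. Then

$$\ell_{k,j}\ge(1-\eta)Y(\hat\pi)\ge(1-7\eta)\beta\ge(1-\varepsilon)\beta.\qquad\square$$

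The tie-breakers keep the size nearly linear. A union bound over all programs in the last step would require about $DK$ audits, which is quadratic in $N$ for the family of Lemma 1.

### Computing Bounds

For the upper bound we use a known method: hash $A$ into cells and let the solver check that no cell is large (Sipser 1983; Bellare, Goldreich, and Petrank 2000). Put $\tau=\lceil2(b+\kappa)/\varepsilon\rceil$ and $C=\lceil8\tau/\varepsilon\rceil$. For $0\le j\le b$, let $h_j(x)$ be the first $j$ bits of the value at $x$ of a uniformly random polynomial of degree less than $\tau$ over $\mathbb F_{2^b}$. These values are uniform and $\tau$-wise independent.

The block $U_j$ has variables $x_1,\dots,x_C\in\{0,1\}^b$ and $z\in\{0,1\}^j$. For each $i\le C$, it has the following soft constraint of weight 1:

$$x_i\in A\ \wedge\ h_j(x_i)=z\ \wedge\ x_i\notin\{x_1,\dots,x_{i-1}\}.$$

The number of constraints satisfied by an optimal solution is

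$$L_j=\min\Big\{C,\ \max_z|A\cap h_j^{-1}(z)|\Big\}.$$

Let $u$ be the minimum of $2^b$ and all values $2^jL_j$ for which $L_j<C$.

**Lemma 3.** *Always $u\ge|A|$. With probability at least $1-2^{-\kappa}$, also $u\le(1+\varepsilon)|A|$.*

*Proof.* If $L_j<C$, each of the $2^j$ cells contains at most $L_j$ points of $A$. This proves the first claim.

Let $j\ge0$ be least such that $\lambda=|A|/2^j\le C/2$. Then $j\le b$. If $j=0$, we have $L_0=|A|<C$ and are done. Otherwise $\lambda>C/4$, so $\tau\le\varepsilon\lambda/2$.

We follow the moment argument of Schmidt, Siegel, and Srinivasan (1995). The number $X$ of points of $A$ in a fixed cell satisfies

$$\mathbb E[X(X-1)\cdots(X-\tau+1)]\le\lambda^\tau.$$

If $X\ge(1+\varepsilon)\lambda$, every factor is at least $(1+\varepsilon/2)\lambda$. By Markov's inequality, this happens with probability at most

$$(1+\varepsilon/2)^{-\tau}\le2^{-\varepsilon\tau/2}\le2^{-b-\kappa}.$$

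With probability at least $1-2^{-\kappa}$ it happens in no cell. Then $L_j<(1+\varepsilon)\lambda\le C$, and so $u\le(1+\varepsilon)|A|$. □

Let $W(\Phi,\mathcal G,K)$ be the union of all blocks $W_{k,j}$ and $U_j$. From an optimal solution we read off $\mathit{low}=\ell/c$ and $\mathit{up}=u/c$.

**Theorem 3.** *The instance $W(\Phi,\mathcal G,K)$ has size*

$$(D+K)\cdot\mathrm{poly}\big(|\Phi|,\ t,\ \log(D+K),\ 1/\varepsilon,\ \log(1/\delta)\big)$$

*and can be constructed in time polynomial in this bound. Every optimal solution has $\mathit{low}\le Z\le\mathit{up}$. With probability at least $1-\delta$, every optimal solution also has $\mathit{up}\le(1+\varepsilon)Z$ and $\mathit{low}\ge(1-\varepsilon)\,\mathrm{cov}(\mathcal G,K)/c$.*

*Proof.* The guarantees follow from Theorem 2 and Lemma 3, since $|A|=cZ$ and $4\cdot2^{-\kappa}\le\delta$.

For the size, call a quantity *small* if it is polynomial in the five arguments displayed above. The number of blocks is small, and so is each $U_j$. In $W_{k,j}$, each of $P$, $m$ and $M$ is at most $D+K$ times a small factor. The block evaluates $G_\theta$ on $m+2M$ seeds with the same $\theta$, for which we use one circuit from Definition 3. All its other computations take a small number of gates per constraint. The weights have $O(\kappa+\log(MP))$ bits, which is small. All these circuits are explicit. □

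*Proof of Theorem 1.* Round $N$ up to a power of two. This at most doubles $N$ and can only strengthen claim (b). Apply Theorem 3 to the family of Lemma 1 with $K=4N$. □

Doubling $N$ gives an anytime algorithm. It uses a solver call only once that call has been solved to optimality.

```
low ← 0;  up ← ∏_{v ∈ E} (w(v) + w(¬v));  N ← 1
repeat until interrupted
    draw W(Φ, G_N, 4N) and solve it optimally
    low ← max(low, ℓ/c);  up ← min(up, u/c)
    N ← 2N
return [low, up]
```
*Algorithm 1: Anytime hard bounds.*

Renkens et al. obtain upper bounds by subtracting the weight of explanations of $\Delta\wedge\neg\Gamma$ from the total weight. Applying Theorem 1 to that theory competes with this subtracted weight in the same way.

The bounds can also be audited. A verifier rebuilds the instance from the reported random bits, checks the solution, and uses one unsatisfiability check to confirm that no cheaper solution exists. By part (a), the verifier need not trust that the bits were random.

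## 5 Beyond Explanations

Exponentially many explanations can sometimes be represented by a small compiled formula. A common target language is deterministic decomposable negation normal form (d-DNNF), on which weighted counts take polynomial time (Darwiche and Marquis 2002; Darwiche 2009). Theorem 3 competes with such formulae, and with samplers, without being given them.

**Corollary 1.** *Given $\Phi$, an integer $s\ge1$, $\varepsilon$ and $\delta$, one can construct a random WPMS instance in time $\mathrm{poly}(|\Phi|,s,1/\varepsilon,\log(1/\delta))$ whose optimal solutions always give $\mathit{low}\le Z\le\mathit{up}$. With probability at least $1-\delta$, they give $\mathit{up}\le(1+\varepsilon)Z$ and $\mathit{low}\ge(1-\varepsilon)\,\mathrm w(S)$ for every nonempty $S\subseteq f^{-1}(1)$ of either of the following kinds.*

1. *$S$ is the set of models of a d-DNNF over $\mathrm E$ of size at most $s$.*
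2. *Some circuit with at most $s$ inputs and $s$ gates, on a uniformly random input, outputs each $a\in S$ with probability at least $\mathrm w(a)/(s\,\mathrm w(S))$.*

*Proof.* Let $B=\bigcup_{a\in S}\mathrm{box}(a)$, so that $|B|=c\,\mathrm w(S)$. We show that $B$ is $2s$-covered by a circuit of size at most $s'$, for a fixed polynomial $s'=\mathrm{poly}(s,|\Phi|)$.

In the first case, the number of points of $B$ with a given prefix is a weighted count of the d-DNNF. The weight of a literal is the number of values of its coordinate that satisfy it and agree with the prefix. The $i$th point of $B$ can therefore be computed, bit by bit, in polynomial time. A circuit that does this for an index of $\lceil\log|B|\rceil$ random bits, with an arbitrary output on indices out of range, 2-covers $B$.

In the second case, run the circuit and draw a point from the box of its output, as in Lemma 1. By (1), each $x\in\mathrm{box}(a)$ with $a\in S$ has probability at least

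$$\frac{\mathrm w(a)}{s\,\mathrm w(S)}\cdot\frac1{2c\,\mathrm w(a)}=\frac1{2s|B|}.$$

Now let $\theta$ range over descriptions of circuits of size at most $s'$, and evaluate $G_\theta$ with a universal circuit. Both $D$ and $t$ are polynomial in $s'$. Apply Theorem 3 with $K=2s$. □

Taking $S=f^{-1}(1)$, we obtain hard bounds of ratio $1+O(\varepsilon)$, with high probability and at polynomial size, whenever a polynomial-size sampler of the second kind *exists*.

### Finding the Explanations Themselves

Theorem 1 matches the weight of the best explanations without producing them. Under a standard complexity assumption this is unavoidable. The following is a simple variant of the hardness of shortest implicants (Umans 2001).

**Proposition 1.** *Unless $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, no randomized polynomial-time algorithm with a WPMS oracle outputs, for every theory and with probability at least $2/3$, a list of explanations whose disjunction has weight at least $\mathrm{OPT}_1/2$.*

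*Proof.* Take a sentence $\exists x\forall y\,\chi(x,y)$. Add dummy variables so that $x$ and $y$ both have $h$ variables, with $h$ at least the length of $\chi$. Define each $y_i$ intensionally as the parity of its own group of $3h$ new extensional variables. Let $x$ be extensional, let $\Gamma=\chi$, and give all extensional literals weight $1/2$.

If the sentence is true, a witness $x$ is an explanation of weight $2^{-h}$. For large $h$, a list of polynomial length and weight at least $2^{-h-1}$ must contain an explanation with fewer than $3h$ literals. Conversely, such an explanation leaves a variable free in every group, so any completion of its $x$-part is a witness. We can thus decide the sentence by running the algorithm and testing each short conjunction in its list with an NP oracle. That oracle also simulates the WPMS calls. □

## 6 Related Work

The closest work is that of Renkens et al. (2014), which develops the proof-based bounds of Poole (1993). Renkens, Van den Broeck, and Nijssen (2012) optimize the joint weight of $N$ proofs greedily. They obtain a factor $1-1/e$ and rely on exact counts. Theorem 1 obtains $1-\varepsilon$ against all explanations with one MaxSAT call. In exchange, it is randomized and returns a bound without a list of explanations.

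Later anytime methods use incremental compilation (Vlasselaer et al. 2015) or partial search (Dubray, Schaus, and Nijssen 2024). Whenever a method's lower bound is the weight of a d-DNNF over $\mathrm E$ that implies $f$, Corollary 1 matches it up to $1-\varepsilon$ at polynomial overhead. This holds regardless of how the formula was found.

Hashing approximates arbitrary counts with an NP or optimization oracle, with a small probability of a wrong answer (Stockmeyer 1983; Ermon et al. 2013; Chakraborty et al. 2014). Tan et al. (2024) certify runs of such a counter, and the certified guarantee remains probabilistic. Stockmeyer's deterministic algorithm is always correct but uses a $\Sigma_2^p$ oracle. Meel, Chakraborty, and Akshay (2024) produce certificates with $\Sigma_2^p$ or $\Sigma_3^p$ oracles and audit them with a $\Sigma_2^p$ oracle. Our bounds need only an NP oracle for both tasks. Their accuracy at polynomial size, however, depends on the existence of a small generator.

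Removing that dependence appears difficult. Deterministic approximate counting with an NP oracle follows from unproved hardness assumptions (Shaltiel and Umans 2006), and it would imply exponential circuit lower bounds (Aydınlıoğlu et al. 2011). Oracle separations rule out general black-box certificates of polynomial size (Santha 1989; Böhler, Glaßer, and Meister 2006). Section 7 gives a quantitative form of this obstacle.

The ingredients of our encoding are classical. The tests adapt the set-size protocol of Goldwasser and Sipser (1986). Counting a point through its first representative is the idea of Karp, Luby, and Madras (1989). The audits use the random shifts of Lautemann (1983), and related arguments already give hard bounds of small *additive* width with an NP oracle (Goldreich and Zuckerman 2011). Layered weights are standard in the study of optimization problems (Krentel 1988). Bshouty et al. (1996) used an NP oracle to exploit an unknown small circuit in learning. What is new here, to our knowledge, is that one call finds a generator and certifies its yield to relative precision, and that it does so at nearly optimal size for explanations.

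## 7 Optimality

We examine two questions.

**Q1:** Can a substantially smaller instance give the guarantees of Theorem 1?

**Q2:** Can the random choices be removed?

We answer both for procedures that use the theory only through copies of $f$. In this section all literal weights are 1, and we identify $f$ with its set of models, so that $Z=|f|$.

**Definition 4 (Black-Box Procedure).** A *call* is a circuit with $f$-gates that maps an input string to an integer cost. Its *reply* is the lexicographically first input of minimum cost, together with the outputs of the $f$-gates on that input. Its *length* is the number of input bits plus the number of $f$-gates. A *black-box procedure of budget $q$* makes adaptive calls of total length at most $q$. It may toss coins and perform any computation that does not involve $f$. It must output $\mathit{low}\le Z$ for every $f$ and every outcome of its coins.

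The construction of Theorem 1 is such a procedure, with budget at most the size of its instance.

**Theorem 4.** *Let $q$ and $Z$ be positive integers with $2qZ\le2^n$. For every black-box procedure of budget $q$, there is an $f$ with exactly $Z$ models on which $\mathit{low}\le q+2$ with probability at least $7/8$.*

*Proof.* Fix the coins, and call the concatenated replies of a run its transcript. Earlier replies determine the next call and whether the procedure stops. The transcripts therefore form a prefix-free set of strings of length at most $q$, and there are at most $2^q$ of them.

Fix a transcript $T$ whose output exceeds $q+2$. No set $S$ of at most $q+2$ assignments produces $T$. We claim that for each such $S$ there is a set $X(S)$ of at most $q$ assignments such that no $f$ agreeing with $S$ on $X(S)$ produces $T$.

Consider the first call whose reply under $S$ differs from the one in $T$. Evaluate its circuit under $S$ on the input recorded in $T$. If the outputs of the $f$-gates differ from those recorded, let $X(S)$ consist of the assignments queried in this evaluation. Otherwise the reply under $S$ contains another input, which beats the recorded one in cost or on the lexicographic tie-break. Let $X(S)$ consist of the assignments queried on that input. In both cases, agreement with $S$ on $X(S)$ makes the recorded reply incorrect. This proves the claim.

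Suppose that $f$ produces $T$. Whenever $S\subseteq f$ and $|S|\le q+2$, the claim shows that $f$ contains an element of $X(S)\setminus S$. Start from the empty set and add such an element $q+3$ times. It follows that $f$ contains one of at most $q^{q+3}$ sets of size $q+3$, all determined by $T$.

A uniformly random set of $Z$ assignments contains a given set of size $q+3$ with probability at most $(Z/2^n)^{q+3}$. Summing over transcripts, the output exceeds $q+2$ with probability at most

$$2^q\,(qZ/2^n)^{q+3}\le1/8.$$

This holds for every outcome of the coins, so averaging gives the required $f$. □

For **Q1**, take $Z=N\le2^{n/2}$, so that $\mathrm{OPT}_N=N$. Reaching even $\mathrm{OPT}_N/2$ with probability above $1/8$ on every $f$ then requires a budget of at least $N/2-2$. Taking instead $Z=\lfloor2^n/(2q)\rfloor$, for $q\le2^{n-1}$, shows that a budget of $q$ can guarantee only an $O(q^2/2^n)$ fraction of $Z$. Both terms in Theorem 1(b) are thus optimal in this model, up to the polynomial factor in the size bound.

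**Theorem 5.** *For every deterministic black-box procedure of budget $q$, where $1\le q<2^n$, there is an $f$ with $\mathrm{OPT}_1\ge2^n/(2q)$ on which $\mathit{low}\le q$.*

*Proof.* We use the usual adversary for NP queries, which maintains a partial function that is initially empty. On each call, consider all total extensions of this function and all inputs to the call. Choose a pair that minimizes the cost and, subject to that, has the lexicographically first input. Fix the values queried in that evaluation, and give the corresponding reply. The reply is correct for every extension of the enlarged partial function.

At the end, at most $q$ values have been fixed. Extending by zeros shows that $\mathit{low}\le q$. Now extend by ones, which gives the same output. The first $\lfloor\log q\rfloor+1$ variables divide the assignments into more than $q$ and at most $2q$ subcubes of equal size. One of them contains no fixed value, so it is an explanation of weight at least $2^n/(2q)$. □

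For **Q2**, a deterministic black-box procedure thus needs a budget of at least $2^{n/2-1}$ to guarantee half the weight of the best single explanation. Theorem 1 does this with a polynomial budget.

## 8 Conclusions

One random MaxSAT instance, of size nearly linear in $N$, gives hard bounds on a weighted model count. With high probability they match the best $N$ explanations from below and the true count from above, up to factors $1\pm\varepsilon$. Instances of polynomial size compete in the same way with small d-DNNFs and samplers. For black-box procedures, randomness is necessary and the dependence on $N$ is nearly optimal up to $N=2^{n/2}$.

These results bound the size of the instance, not the time a solver needs for it, and we have not evaluated the encoding experimentally. The lower bounds leave open whether methods that inspect the structure of the theory can do better.
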